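\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Randomly permuted sums of vectors are log-concave\\ up to a bounded displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concentration inequalities bound the tails of a randomly permuted sum from above, and up to constants. This work describes the whole joint distribution of finitely many such sums. For any array of vectors in $\R^p$, the permuted sum can be coupled with the log-concave vector whose density is proportional to its Chernoff bound, so that the two differ almost surely by at most a constant times the largest centered entry. Lengths are measured in the norm given by the covariance, and the constant depends on $p$ only. The result covers all events, from the typical ones down to those of probability $1/n!$. The main step is a convexity property of exponentially tilted permutations, obtained by splicing two independent copies along their cycles. A Brunn--Minkowski inequality for permuted sums follows, as does the same coupling for sums of independent bounded vectors. As an application, the critical value of an aggregated permutation test of independence is located with an error that does not depend on the level.
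\end{abstract}

\section{Introduction and motivation}

Let $\{a_{i,j}\}_{1\le i,j\le n}$ be vectors in $\R^p$, let $\Pi$ be a uniform random permutation of $\{1,\dots,n\}$, $n\ge2$, and consider $Z=\sum_{i=1}^n a_{i,\Pi(i)}$. With Hoeffding's centering \cite{Hoe51},
$$d_{i,j}=a_{i,j}-\frac1n\sum_k a_{k,j}-\frac1n\sum_l a_{i,l}+\frac1{n^2}\sum_{k,l}a_{k,l},$$
one has $Z-\E Z=\sum_i d_{i,\Pi(i)}$, and the covariance matrix of $Z$ is $\Sigma=\frac1{n-1}\sum_{i,j}d_{i,j}d_{i,j}^\top$. These sums are the null distributions of linear permutation tests. The case $p\ge2$ arises as soon as several test statistics are combined.

Their distribution has been studied one range of deviations at a time. In the central range, Hoeffding \cite{Hoe51} proves asymptotic normality. Berry--Esseen bounds are due to Bolthausen \cite{Bol84}, and to Bolthausen and G\"otze \cite{BG93} for vectors. Moderate deviations are treated in \cite{Fro19,FK23,LSX26}. At the scale of large deviations, the exponential rate \cite{Muk16} and the precise asymptotics of the Laplace transform \cite{DLP26} are known for arrays that approach a fixed continuous function.

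Concentration inequalities, on the other hand, hold for all arrays and all deviations. After a first result of Chatterjee \cite{Cha07}, a Bernstein inequality was proved by Bercu, Delyon and Rio \cite{BDR15}. Albert \cite{Alb19} derives the following version from Talagrand's inequality for permutations, and uses it to bound the critical value of a test of independence.

\begin{thm}[Albert, 2019]\label{thm:albert}
If $p=1$, then for all $t>0$,
$$\PP(|Z-\E Z|\ge t)\le 16e^{1/16}\exp\left(\frac{-t^2}{256\,(\operatorname{Var}(Z)+t\max_{i,j}|a_{i,j}|)}\right).$$
\end{thm}

Since then, Polaczyk \cite{Pol23} has obtained a Bennett inequality, and bounds have been proved for matrix-valued sums \cite{CB26} and for double-indexed statistics \cite{ZXDH26}. These inequalities are one-sided, so they do not say where the quantiles of $Z$ actually lie.

\paragraph{}
Statisticians have long had a candidate for the true distribution, the saddlepoint approximation \cite{Dan54,Rob82,KR11}. Its leading factor is the Chernoff bound
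\begin{equation}\label{eq:chernoff}
e^{-I(x)}=\inf_{\lambda\in\R^p}e^{\Lambda(\lambda)-\ps\lambda x},\qquad\text{where}\quad \Lambda(\lambda)=\ln\E e^{\ps\lambda Z}.
\end{equation}
Its usual justifications are asymptotic and require regularity of the array. For the binomial law, however, Zubkov and Serov \cite{ZS13} show that $I$ locates every quantile up to one unit. Reiczigel, Rejt\H{o} and Tusn\'ady \cite{RRT11} suggest that the error might be bounded for other sums of i.i.d.\ real variables too. Both statements concern the quantile transform, and are thus one-dimensional.

We prove that the Chernoff bound determines the law of every permuted sum, in every dimension, up to a bounded displacement. More precisely, if $Y$ has the log-concave density proportional to $e^{-I}$, then $Z$ and $Y$ can be coupled so that
\begin{equation}\label{eq:intro}
\big|\Sigma^{-1/2}(Z-Y)\big|\le C_p\,\max_{i,j}\big|\Sigma^{-1/2}d_{i,j}\big|\qquad\text{almost surely},
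\end{equation}
where $C_p$ depends on $p$ only. There is no exceptional event, no restriction on the size of the deviation, and no logarithm of $n$. For $p\ge2$, we know of no earlier result of this kind, even for sums of independent vectors.

\paragraph{}
The difficulty lies in the far tails. They are reached by tilting the uniform law, and under a strong tilt the permutation may change only through long cycles. One must show that the law of $Z$ nevertheless has no holes at the scale of a single entry. Three known results are used. The first one is \cite[Theorem 1.2]{Bar17}.

\begin{thm}[Barvinok, 2017]\label{thm:barvinok}
Let $0\le\eta<1$. If a complex square matrix $(z_{i,j})$ satisfies $|1-\operatorname{Re}z_{i,j}|\le\eta$ and $|\operatorname{Im}z_{i,j}|\le(1-\eta)\sin(\frac\pi4-\arctan\eta)$ for all $i,j$, then its permanent is not zero.
\end{thm}

The second one, from \cite{SW85}, is topological.

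\begin{thm}[Stromquist and Woodall, 1985]\label{thm:sw}
Given $k$ non-atomic probability measures on a compact interval and $\theta\in[0,1]$, there is a union of at most $k$ intervals to which each of them gives mass $\theta$.
\end{thm}

The third one is an isoperimetric inequality, see \cite{KLS95,Bob99}.

\begin{thm}[Kannan, Lov\'asz and Simonovits, 1995; Bobkov, 1999]\label{thm:kls}
There is a universal constant $C$ such that, for any log-concave probability measure $\nu$ on $\R^p$ and any $\mathcal C^1$ function $f$ with median $\operatorname{med}(f)$ under $\nu$,
$$\int|f-\operatorname{med}(f)|\,d\nu\le C\Big(\int|x|^2d\nu\Big)^{1/2}\int|\nabla f|\,d\nu.$$
\end{thm}

Several ideas are also borrowed. Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ14} use Theorem~\ref{thm:sw} to splice two matchings in an optimization problem. Controlling a spliced matching through the complementary one goes back to Jerrum and Sinclair \cite{JS89}. Used directly, these two ideas lose a power of $n$, and removing this loss is the purpose of Proposition~\ref{prop:segment}. The passage from a discrepancy bound to a bounded displacement is in the spirit of Laczkovich \cite{Lac92}. For the uniform law, bounds on the characteristic function related to \eqref{eq:cf} are used by Roos \cite{Roo20}.

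\paragraph{}
Section~\ref{sct:results} states the results. Tilted sums are studied in Section~\ref{sct:tilted}, a two-sided Chernoff bound is deduced in Section~\ref{sct:local}, and the coupling \eqref{eq:intro} is Theorem~\ref{thm:main} in Section~\ref{sct:coupling}. Section~\ref{sct:appli} applies it to aggregated tests of independence. All proofs are in Section~\ref{sct:proofs}.

\section{Log-concave approximation of permuted sums}\label{sct:results}

We assume that $\Sigma$ is invertible, which is no restriction since one may work in the affine span of the values of $Z$. Write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for its closed balls, and
$$\|x\|_\Sigma=|\Sigma^{-1/2}x|,\qquad M=\max_{i,j}\|d_{i,j}\|_\Sigma.$$
The function $I$ in \eqref{eq:chernoff} is convex and non-negative. It is bounded on the convex hull of the values of $Z$, and infinite elsewhere. Hence $N=\int e^{-I}$ is positive and finite. Throughout, $Y$ denotes a random vector with density $e^{-I}/N$.

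These definitions commute with affine changes of variables. So, in Sections~\ref{sct:tilted} and~\ref{sct:local}, and in Proposition~\ref{prop:func}, we replace $a_{i,j}$ by $\sigma\Sigma^{-1/2}d_{i,j}$ with $\sigma=1/(4M)$. Then all rows and columns of the array sum to zero, and
\begin{equation}\label{eq:norm}
|a_{i,j}|\le\tfrac14,\qquad \E Z=0,\qquad \operatorname{Cov}(Z)=\frac1{n-1}\sum_{i,j}a_{i,j}a_{i,j}^\top=\sigma^2\Id.
\end{equation}
Set $\tau=1+\sigma$. The letters $c$ and $C$ denote positive constants that depend on $p$ only and may change from line to line.

\subsection{Exponentially tilted permuted sums}\label{sct:tilted}

For $\lambda\in\R^p$, let $\PP_\lambda$ have density $e^{\ps\lambda Z-\Lambda(\lambda)}$ with respect to $\PP$. Under $\PP_\lambda$, the vector $Z$ has mean $x_\lambda=\nabla\Lambda(\lambda)$ and covariance $\Sigma_\lambda=\nabla^2\Lambda(\lambda)$. The probability of a permutation $\pi$ is proportional to $\prod_i w_{i,\pi(i)}$, where $w_{i,j}=e^{\ps\lambda{a_{i,j}}}$. The ratio of any two weights is at most
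$$\kappa=2e^{|\lambda|}.$$
\emph{The letter $K$ denotes a quantity of the form $\kappa^C$, which may change from line to line.} Since $\kappa\ge2$, it absorbs constants. This polynomial dependence on $\kappa$ is essential, because a factor $e^{C|\lambda|}$ is exactly what a bounded displacement can compensate.

Rows and columns are both called \emph{lines}, and $a_{uv}$ is the entry at the intersection of two lines $u$ and $v$ of opposite kinds. A \emph{subsystem} of size $m$ consists of $m$ rows, $m$ columns, and a random matching between them, with probability proportional to the product of its weights. Its \emph{sum} is the sum of the matched entries. Conditionally on some matched pairs, what remains is again a subsystem. Exchanging two partners changes the weight of a matching by a factor at most $\kappa^2$. Hence the law of the partner of any line is \emph{flat}, by which we mean that its $m$ probabilities lie in $[\kappa^{-2}/m,\kappa^2/m]$.

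The first lemma bounds the influence of a single line. Notice that the terms $\frac12$ and $1$ carry no factor $K$.

\begin{lm}\label{lm:influence}
\emph{(a)} Let $U$ and $V$ be sets of lines of opposite kinds, with $|U|=|V|+1=m\ge2$. Let $e(u)$ be the mean sum of the subsystem $(U\setminus\{u\},V)$, and set $s_u=\sum_{v\in V}|a_{uv}|$ and $s=\sum_{u\in U}s_u$. Then, for all $u,u'\in U$,
$$|e(u)-e(u')|\le\min\Big\{\frac12,\ K\frac{s_u+s_{u'}}m\Big\}+K\frac s{m^2}.$$

\emph{(b)} In a subsystem of size $m$, let $Q$ be the sum of all the $|a_{uv}|^2$, and $Q_v$ their sum along the line $v$. Revealing the partner of $v$ changes the conditional mean of the sum by a vector $\Delta$ such that
$$|\Delta|\le1+K\frac{\sqrt Q}m\qquad\text{and}\qquad\E_\lambda|\Delta|^2\le K\Big(\frac{Q_v}m+\frac Q{m^2}\Big).$$

\emph{(c)} The covariance matrix of the sum of this subsystem has trace at most $KQ/m$.
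\end{lm}

The second lemma gathers the Fourier estimates.

\begin{lm}\label{lm:fourier}
For all $\lambda$, one has $K^{-1}\sigma^2\Id\le\Sigma_\lambda\le K\sigma^2\Id$, and the third partial derivatives of $\Lambda$ at $\lambda$ are bounded by $K\sigma^2$. Moreover, $\phi_\lambda(\xi)=\E_\lambda e^{\ii\ps\xi{Z-x_\lambda}}$ satisfies
\begin{gather}
|\phi_\lambda(\xi)|\le e^{-\sigma^2|\xi|^2/K}\quad\text{for }|\xi|\le1,\label{eq:cf}\\
\int_{|\xi|\le1}\big|\phi_\lambda(\xi)-e^{-\ps\xi{\Sigma_\lambda\xi}/2}\big|\,d\xi\le K\sigma^{-p-1},\label{eq:llt}
\end{gather}
and for all $y\in\R^p$,
\begin{equation}\label{eq:anti}
\PP_\lambda(|Z-y|\le1)\le K\tau^{-p}.
\end{equation}
\end{lm}

\subsection{A convexity property and a two-sided Chernoff bound}\label{sct:local}

Estimate \eqref{eq:llt} gives a local limit theorem when $\sigma$ exceeds a large power of $\kappa$. For stronger tilts, no Gaussian approximation is available, and the next proposition takes its place. For a given $\lambda$, say that a point $x$ is \emph{$(r,\eta)$-typical} if $\PP_\lambda(|Z-x|\le r)\ge\eta$.

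\begin{prop}\label{prop:segment}
Let $\lambda\in\R^p$, $r>0$ and $0<\eta\le1$. If $x$ and $y$ are $(r,\eta)$-typical, then every point of the segment $[x,y]$ is $\big(r+C,\,(\eta/(\kappa\tau))^C\big)$-typical.
\end{prop}

The loss in probability does not depend on $n$, and the loss in radius depends on neither $n$ nor $\lambda$. Combining the two regimes shows that the Chernoff bound is sharp at every point.

\begin{prop}\label{prop:local}
There is a constant $r\ge1$, depending on $p$ only, such that for both $X=Z$ and $X=Y$, and for all $x\in\R^p$,
\begin{equation}\label{eq:local}
\PP(|X-x|\le1)\le C\tau^{-p}\sup_{|y-x|\le r}e^{-I(y)}\qquad\text{and}\qquad\PP(|X-x|\le r)\ge c\,\tau^{-p}e^{-I(x)}.
\end{equation}
\end{prop}

\subsection{The coupling in the general case}\label{sct:coupling}

The bounds \eqref{eq:local} still lose a constant factor in probability. In the central range, such a factor corresponds to a displacement of order $\sigma$. The next result removes it. For a continuous function $f\ge0$, let $f^*(x)=\sup_{|y-x|\le1}f(y)$. With $r$ as in Proposition~\ref{prop:local}, let
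$$h(x)=\tau^{-p}e^{-I_r(x)},\qquad\text{where}\quad I_r(x)=\min_{|y-x|\le r}I(y).$$

\begin{prop}\label{prop:func}
For every $\mathcal C^1$ function $f$ on $\R^p$,
$$|\E f(Z)-\E f(Y)|\le C\int|\nabla f|^*(x)\,h(x)\,dx.$$
\end{prop}

We can now state the main result, for which the normalization \eqref{eq:norm} is dropped.

\begin{thm}\label{thm:main}
For every $p\ge1$, there is a constant $C_p$ with the following property. Let $\{a_{i,j}\}_{1\le i,j\le n}$ be any array of vectors in $\R^p$ such that $Z=\sum_ia_{i,\Pi(i)}$ has an invertible covariance matrix $\Sigma$. Let $Y$ have the log-concave density proportional to
$$x\longmapsto\inf_{\lambda\in\R^p}\E\,e^{\ps\lambda{Z-x}}.$$
Then $Z$ and $Y$ can be defined on the same probability space so that, almost surely,
$$\|Z-Y\|_\Sigma\le C_p\max_{1\le i,j\le n}\|d_{i,j}\|_\Sigma.$$
\end{thm}

For a closed set $A$, let $A^{\varepsilon}$ be its closed $\varepsilon$-neighborhood for $\|\cdot\|_\Sigma$. The theorem gives
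$$\PP(Z\in A)\le\PP(Y\in A^{C_pM})\qquad\text{and}\qquad\PP(Y\in A)\le\PP(Z\in A^{C_pM}),$$
however small these probabilities are. In particular, $Z$ satisfies a Brunn--Minkowski inequality with no loss in probability.

\begin{coro}\label{coro:bm}
For all non-empty compact sets $A_0,A_1\subset\R^p$ and all $0<\theta<1$,
$$\PP\Big(Z\in\big((1-\theta)A_0+\theta A_1\big)^{2C_pM}\Big)\ge\PP(Z\in A_0)^{1-\theta}\,\PP(Z\in A_1)^{\theta}.$$
\end{coro}

Sums of independent vectors are a limiting case.

\begin{coro}\label{coro:indep}
Let $X_1,\dots,X_k$ be independent centered vectors in $\R^p$, whose sum $S$ has an invertible covariance matrix $\Sigma$. Assume that $\|X_i\|_\Sigma\le M$ almost surely for all $i$. Let $Y$ have density proportional to $\inf_\lambda\E e^{\ps\lambda{S-x}}$. Then $S$ and $Y$ can be coupled so that $\|S-Y\|_\Sigma\le C_pM$ almost surely.
\end{coro}

\emph{Comments:} The order $M$ is optimal, whichever log-concave law is used. Indeed, take $p=1$ and $a_{i,j}=b_ib_j$, where the signs $b_i=\pm1$ sum to zero. Consecutive values of $Z$ are at distance $4M$, whereas the support of a log-concave law is an interval. The displacement is therefore at least $2M$.

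Some dependence on $p$ is also necessary. A vector of $p$ independent signs satisfies the assumptions of Corollary~\ref{coro:indep} with $M=1$. Each coordinate of a log-concave vector is log-concave, so its $L^2$-distance to a random sign is bounded below by a universal constant. Hence $C_p$ grows at least like $\sqrt p$. Our proof gives a much larger constant, and we have not tried to make it explicit.

\section{Application to independence testing}\label{sct:appli}

\subsection{Statistical motivation}

Let $\X_n=((X_i^1,X_i^2))_{1\le i\le n}$ be an i.i.d.\ sample of pairs, and consider the null hypothesis that the two coordinates are independent. The tests of \cite{ABFR15,Alb19} compare $\sum_i\varphi_\delta(X_i^1,X_i^2)$ with its permutation distribution, where $\varphi_\delta$ measures the interaction at a scale $\delta$. The relevant scale is unknown, so it is natural to aggregate several of them, as in \cite{FLR13}. This is the motivation given in \cite{Alb19} for a non-asymptotic study.

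Let then $\varphi=(\varphi_{\delta_1},\dots,\varphi_{\delta_p})$ and $a_{i,j}=\varphi(X_i^1,X_j^2)$. Define $Z$, $\E Z$, $\Sigma$, $M$ and $Y$ conditionally on $\X_n$, and assume for simplicity that $\Sigma$ is invertible. An aggregated statistic has the form
$$T=F\Big(\sum_ia_{i,i}\Big).$$
Here $F$ is $1$-Lipschitz for $\|\cdot\|_\Sigma$, and may depend on the sample through the conditional law of $Z$. Two examples are $F(z)=\|z-\E Z\|_\Sigma$ and the penalized maximum
$$F(z)=\max_{1\le k\le p}\Big\{\frac{z_k-\E Z_k}{\sqrt{\Sigma_{k,k}}}-t_k\Big\}.$$
The permutation test rejects when $T$ exceeds the conditional $(1-\alpha)$-quantile $q_{1-\alpha}(\X_n)$ of $F(Z)$.

\subsection{Why concentration inequalities are not sufficient}

Theorem~\ref{thm:albert} and a union bound give an upper bound on $q_{1-\alpha}(\X_n)$. This bound loses at least a constant factor, and it ignores the dependence between the $p$ statistics. A Berry--Esseen bound accounts for this dependence. However, as observed in \cite{Alb19}, its error is additive in probability, so it gives no upper bound on the quantile once $\alpha$ is below that error. In Theorem~\ref{thm:main}, the whole error lies in the threshold.

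\subsection{A two-sided control of the conditional quantile at every level}

\begin{prop}\label{prop:test}
Let $\tilde q_{1-\alpha}(\X_n)$ be the conditional $(1-\alpha)$-quantile of $F(Y)$. For every sample and every $\alpha\in(0,1)$,
$$|q_{1-\alpha}(\X_n)-\tilde q_{1-\alpha}(\X_n)|\le C_pM.$$
Moreover, the permutation p-value $\PP(F(Z)\ge T\,|\,\X_n)$ lies between $\PP(F(Y)\ge T+C_pM\,|\,\X_n)$ and $\PP(F(Y)\ge T-C_pM\,|\,\X_n)$.
\end{prop}

Thus the test with critical value $\tilde q_{1-\alpha}(\X_n)+C_pM$ has level $\alpha$. It rejects whenever the permutation test rejects with a margin $2C_pM$. If $|\varphi|\le b$ and $\Sigma\ge nv\,\Id$, then $M\le4b/\sqrt{nv}$. The error on the standardized critical value is then of order $n^{-1/2}$, uniformly in $\alpha$.

\section{Proofs}\label{sct:proofs}

The normalization \eqref{eq:norm} is in force in Sections~\ref{sct:p1} to~\ref{sct:p6}. We fix an even Schwartz probability density $\psi$, positive on $B(0,1)$, whose Fourier transform is supported in $B(0,1)$. For instance, one may take a multiple of the squared Fourier transform of a smooth, even, non-negative function supported in $B(0,1/2)$.

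\subsection{Proof of Lemma~\ref{lm:influence}}\label{sct:p1}

\paragraph{First step: proof of (a).}
Let $u\ne u'$. For $v\in V$, let $e'(v)$ be the mean sum of the subsystem $(V\setminus\{v\},U\setminus\{u,u'\})$. Let $q$ be the law of the partner of $u'$ in $(U\setminus\{u\},V)$, and $q'$ that of the partner of $u$ in $(U\setminus\{u'\},V)$. Conditioning on these partners gives
\begin{equation}\label{eq:rec}
e(u)-e(u')=\Big[\sum_vq(v)a_{u'v}-\sum_vq'(v)a_{uv}\Big]+\sum_v\big(q(v)-q'(v)\big)e'(v).
\end{equation}
Since $q$ and $q'$ are flat, the bracket has norm at most $\min\{\frac12,\kappa^2(s_u+s_{u'})/(m-1)\}$.

Consider all pairs $(U_1,V_1)$ of subsets of $U\cup V$ of opposite kinds with $|U_1|=|V_1|+1=j$, each with its associated function $e_1$ on $U_1$. Let $T_j$ be the supremum of $|\sum_u(q(u)-q'(u))e_1(u)|$ over these pairs and over all flat laws $q,q'$ on $U_1$. The last term of \eqref{eq:rec} has norm at most $T_{m-1}$, and $T_1=0$.

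Put $\beta=1-\kappa^{-2}$. A flat law on $j$ points can be written $q=(1-\beta)/j+\beta\bar q$, where $\bar q$ is a probability vector and $\beta\bar q\le\kappa^2/j$. Hence
$$\sum_u\big(q(u)-q'(u)\big)e_1(u)=\beta\sum_{u,u'}\bar q(u)\bar q'(u')\big(e_1(u)-e_1(u')\big).$$
Applying \eqref{eq:rec} to $(U_1,V_1)$ yields, for $j\ge2$,
$$T_j\le\frac{2\kappa^4s}{j(j-1)}+\beta T_{j-1}\le\frac{4\kappa^4s}{j^2}+\beta T_{j-1}.$$
Since $j/(j-i)\le i+1$ for $0\le i<j$, we obtain $T_j\le4\kappa^4sj^{-2}\sum_{i\ge0}(i+1)^2\beta^i\le8\kappa^{10}s/j^2$. This proves (a).

\paragraph{Second step: proof of (b).}
Assume $m\ge2$, as otherwise $\Delta=0$. Given that the partner of $v$ is $u$, the mean of the sum is $a_{uv}+e(u)$, where $e$ is the function of (a) for the lines other than $v$. By the Cauchy--Schwarz inequality, $s\le m\sqrt Q$ and $s_u\le\sqrt{mQ_u}$. So, by (a), the values for two partners $u$ and $u'$ differ by at most $1+K\sqrt Q/m$, which is the first bound. They also differ by at most
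$$|a_{uv}|+|a_{u'v}|+K\Big(\sqrt{Q_u/m}+\sqrt{Q_{u'}/m}+\sqrt Q/m\Big).$$
Squaring and averaging over two independent partners, whose law is flat, gives the second bound.

\paragraph{Third step: proof of (c).}
Let $\Pi$ be the matching. Reveal the partners of the rows in a uniformly random order, independent of $\Pi$. At each stage, the next row is uniform among the remaining ones. By (b), the mean square of the martingale increment is at most $K\E_\lambda|a_{i,\Pi(i')}|^2$, where $i$ and $i'$ are drawn uniformly and independently among the remaining rows. The pair $(i,i')$ is independent of $\Pi$, the row $i$ is uniform, and the law of $\Pi(i')$ given $(i,i')$ is flat. This expectation is thus at most $\kappa^2Q/m^2$. Summing over the $m$ stages proves (c).

\subsection{Proof of Lemma~\ref{lm:fourier}}

For the whole array, $Q=p(n-1)\sigma^2$. Hence Lemma~\ref{lm:influence}(c) gives $\Sigma_\lambda\le K\sigma^2\Id$.

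\paragraph{First step: proof of \eqref{eq:cf} and \eqref{eq:anti}.}
Fix $|\xi|\le1$ and let
$$g(i,k,j,l)=\ps\xi{a_{i,j}+a_{k,l}-a_{i,l}-a_{k,j}}^2\in[0,1].$$
It vanishes when $i=k$ or $j=l$. For a subsystem of size $m$, let $G$ be the sum of $g$ over its $m^4$ quadruples. Set $\varepsilon=1/(12\kappa^2)$ and $\varepsilon'=\varepsilon/(32\kappa^6)$. We show by induction that the characteristic function of its sum at $\xi$ has modulus at most $\exp(-\varepsilon'G/m^3)$. For $m\le1$, one has $G=0$ and the bound is understood as $1$.

Let $m\ge2$. Choose distinct rows $i,k$ uniformly, and let $j,l$ be their partners. Given $i$, $k$ and the set $\{j,l\}$, the way these four lines are matched is independent of the rest of the matching. The two possibilities have probabilities $t$ and $1-t$, with $t(1-t)\ge1/(4\kappa^2)$. For $|\vartheta|\le1$,
$$|t+(1-t)e^{\ii\vartheta}|^2=1-2t(1-t)(1-\cos\vartheta)\le e^{-2\varepsilon\vartheta^2}.$$
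Let $G'$ be the value of $G$ for the remaining subsystem, and $b=(G-G')/m^3$. By the induction hypothesis, the modulus to be bounded is at most
$$e^{-\varepsilon'G/m^3}\ \E_\lambda\, e^{-\varepsilon g(i,k,j,l)+\varepsilon'b}.$$
Now $G-G'$ is the sum of $g$ over the quadruples containing one of the four removed lines. Hence $0\le b\le8$. By flatness, $\E_\lambda b\le8\kappa^2G/m^4$ and $\E_\lambda g\ge\kappa^{-4}G/m^4$. Since
$$e^{-\varepsilon g+\varepsilon'b}\le e^{-\varepsilon g}+e^{\varepsilon'b}-1\le1-\varepsilon g/2+2\varepsilon'b,$$
the last expectation is at most $1$, and the induction is complete.

For the whole array, the row and column sums vanish, so $G=4n^2(n-1)\sigma^2|\xi|^2$. This gives \eqref{eq:cf}. Letting $\xi\to0$ gives $\Sigma_\lambda\ge K^{-1}\sigma^2\Id$. Finally, by Fourier inversion,
$$\PP_\lambda(|Z-y|\le1)\le C\,\E_\lambda\psi(Z-y)\le C\int_{|\xi|\le1}|\phi_\lambda(\xi)|\,d\xi\le K\tau^{-p}.$$

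\paragraph{Second step: third derivatives and proof of \eqref{eq:llt}.}
Rescale the weights so that they lie in $[1/\kappa,1]$, and let $\varrho=1/(8\kappa^2)$. For $z\in\mathbb C^p$ with $|z|\le\varrho$, the number $w_{i,j}e^{\ps z{a_{i,j}}}$ is within $\varrho$ of $w_{i,j}$. With $\eta=1-1/(2\kappa)$,
$$(1-\eta)\sin\big(\tfrac\pi4-\arctan\eta\big)=\frac{(1-\eta)^2}{\sqrt{2(1+\eta^2)}}\ge\varrho.$$
So Theorem~\ref{thm:barvinok} shows that $\E_\lambda e^{\ps zZ}\ne0$. Therefore $H(z)=\Lambda(\lambda+z)-\Lambda(\lambda)-\ps z{x_\lambda}$ extends holomorphically to $|z|<\varrho$. By the covariance bound,
$$\operatorname{Re}H(z)\le H(\operatorname{Re}z)\le K\sigma^2.$$
Since $H(0)=0$, the Borel--Carath\'eodory inequality on complex lines gives $|H|\le K\sigma^2$ for $|z|\le\varrho/2$. By Cauchy's estimates, the third partial derivatives of $H$ are bounded by $K\sigma^2$ for $|z|\le\varrho/4$.

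Both terms in the integrand of \eqref{eq:llt} have modulus at most $e^{-\sigma^2|\xi|^2/K}$. For $|\xi|\le\varrho/4$, write $\phi_\lambda(\xi)=e^{H(\ii\xi)}$ and use $|e^s-e^t|\le|s-t|\max\{|e^s|,|e^t|\}$. The integrand is then at most $K\sigma^2|\xi|^3e^{-\sigma^2|\xi|^2/K}$. For $\varrho/4\le|\xi|\le1$, it is at most $K|\xi|e^{-\sigma^2|\xi|^2/K}$. Integrating these two bounds over $\R^p$ proves \eqref{eq:llt}.

\subsection{Proof of Proposition~\ref{prop:segment}}

\paragraph{Sketch of proof.}
Let $\Pi$ and $\Pi'$ be independent with law $\PP_\lambda$, and write $Z(\pi)=\sum_ia_{i,\pi(i)}$. We list the rows along the cycles of the pair $(\Pi,\Pi')$. Following $\Pi'$ on $p+1$ intervals of the list, and $\Pi$ elsewhere, gives after a few corrections a permutation whose law is at most $K\PP_\lambda$. Theorem~\ref{thm:sw} chooses the intervals so that its sum is close to a prescribed point of $[Z(\Pi),Z(\Pi')]$. A martingale argument shows that the endpoints can be taken in a deterministic grid whose size does not depend on $n$, and a union bound concludes. In this proof, $\PP$ and $\E$ refer to the pair $(\Pi,\Pi')$ and to the auxiliary choices made below.

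\paragraph{First step: listing the cycles.}
Choose a column $j_1$ uniformly. Given $j_t$, let $i_t=\Pi^{-1}(j_t)$. If $\Pi'(i_t)\notin\{j_1,\dots,j_t\}$, set $j_{t+1}=\Pi'(i_t)$. Otherwise a cycle has just closed. We then say that a \emph{block} ends at $t$, and we choose $j_{t+1}$ uniformly among the unlisted columns, if any.

This produces two orderings $(i_t)$ and $(j_t)$, and a partition $\mathcal B$ of $\{1,\dots,n\}$ into intervals. Let $\rho$ shift each block cyclically, so that $\rho(t)=t+1$ unless $t$ ends a block. Then
\begin{equation}\label{eq:encode}
\Pi(i_t)=j_t\qquad\text{and}\qquad\Pi'(i_t)=j_{\rho(t)}.
\end{equation}
Every triple $(\mathcal B,(i_t),(j_t))$ can occur. Its probability is
\begin{equation}\label{eq:triple}
c(\mathcal B)\prod_{t=1}^nw_{i_t,j_t}\,w_{i_t,j_{\rho(t)}},
\end{equation}
where $c(\mathcal B)$ does not depend on the orderings. Exchanging two terms of either ordering changes \eqref{eq:triple} by a factor at most $\kappa^4$. Hence, for all $t,t',i,j$,
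\begin{equation}\label{eq:marg}
\PP(i_t=i,\ j_{t'}=j\mid\mathcal B)\le\kappa^8/n^2.
\end{equation}
Finally, let
$$W_t=\sum_{s\le t}\big(a_{i_s,\Pi'(i_s)}-a_{i_s,\Pi(i_s)}\big),$$
so that $W_0=0$, $W_n=Z(\Pi')-Z(\Pi)$ and $|W_t-W_{t-1}|\le1/2$.

\paragraph{Second step: splicing.}
Let $S\subset\{1,\dots,n\}$ be a deterministic union of at most $p+1$ disjoint intervals. We construct a random permutation $\Gamma_S$ such that
\begin{equation}\label{eq:splice}
\Big|Z(\Gamma_S)-Z(\Pi)-\sum_{t\in S}(W_t-W_{t-1})\Big|\le p+1\qquad\text{and}\qquad\PP(\Gamma_S\in\cdot)\le K\,\PP_\lambda(\cdot).
\end{equation}
Call \emph{pieces} the non-empty intersections of these intervals with the blocks. At most $2(p+1)$ pieces are not whole blocks, and we call them \emph{partial}. Let $\omega$ shift each piece cyclically, and let $J$ reverse each piece. Both fix the points outside $S$. We claim that
\begin{equation}\label{eq:conj}
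\omega^{-1}\rho\,\omega^{-1}=J\rho J.
\end{equation}
If $t$ belongs to a piece and is not its first point, both sides send $t$ to $t-1$. Otherwise, $t$ belongs to the set $D$ made of the first points of the pieces and of the points outside $S$. The maps $\omega^{-1}$ and $J$ agree on $D$. They send $t$ to the last point of a piece or to a point outside $S$, and $\rho$ sends such a point back into $D$. This proves \eqref{eq:conj}.

Now keep $\mathcal B$, and replace the orderings by $(i_{J(t)})$ and $(j_{\omega J(t)})$. This defines a bijection of the set of triples. By \eqref{eq:conj}, the new triple encodes, through \eqref{eq:encode}, the permutations
$$\Gamma_S(i_t)=j_{\omega(t)}\qquad\text{and}\qquad\Gamma'_S(i_t)=j_{\rho\omega^{-1}(t)}.$$
For $t\notin S$, the pair $(\Gamma_S(i_t),\Gamma_S'(i_t))$ equals $(\Pi(i_t),\Pi'(i_t))$. For $t\in S$, it equals $(\Pi'(i_t),\Pi(i_t))$, unless $t$ is an endpoint of a partial piece. So the bijection changes \eqref{eq:triple} by a factor at most $\kappa^{8(p+1)}$, which gives the second part of \eqref{eq:splice}. The first part holds because $\omega=\rho$ on $S$, except at the last points of the partial pieces.

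\paragraph{Third step: a grid whose size does not depend on $n$.}
Let $\delta=(\eta/(\kappa\tau))^{C_0}$, where $C_0$ is large enough in terms of $p$. We construct a deterministic set of at most $4\delta^{-5}$ integers of $[0,n]$, containing $0$ and $n$, such that
\begin{equation}\label{eq:grid}
\PP\big(|W_{t'}-W_t|\le13\text{ for all consecutive grid points }t<t'\big)\ge1-\eta^2/2.
\end{equation}
If $n\le\delta^{-5}$, take all the integers. Otherwise, let $t_*=n-\lceil\delta n\rceil$. Cut $[0,t_*]$ into at most $2\delta^{-5}$ intervals of length at most $2\delta^5n$, and add $[t_*,n]$ as a last interval.

Let $\mathcal F_t$ be generated by $(i_s,j_s,\Pi'(i_s))_{s\le t}$, and consider the martingale $U_t=\E[W_n\mid\mathcal F_t]$. Given $\mathcal F_t$, the restrictions of $\Pi$ and $\Pi'$ to the $m=n-t$ unlisted rows are independent subsystems. Their sets of columns are equal, or differ by the exchange of one column. Let $Q\le pn\sigma^2$ and $Q_v$ now refer to the whole array. By Lemma~\ref{lm:influence}(a),
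$$|U_t-W_t|\le\tfrac12+K\sqrt Q/m.$$
Going from $t$ to $t+1$ consists in revealing the partner of $j_{t+1}$ under $\Pi$, and then that of $i_{t+1}$ under $\Pi'$. (The uniform choice of $j_{t+1}$ at the start of a block does not change the conditional mean.) For $t\ge1$, given $\mathcal F_{t-1}$, each of $j_{t+1}$ and $i_{t+1}$ takes any given value with probability at most $2\kappa^2/m$. So $Q_{j_{t+1}}$ and $Q_{i_{t+1}}$ have conditional mean at most $KQ/m$, and Lemma~\ref{lm:influence}(b) gives
$$|U_{t+1}-U_t|\le2+K\sqrt Q/m\quad(t\ge0),\qquad\E\big[|U_{t+1}-U_t|^2\,\big|\,\mathcal F_{t-1}\big]\le KQ/m^2\quad(t\ge1).$$
For $t\le t_*$, we have $m\ge\delta n$. Since $n>\delta^{-5}$, it follows that $K\sqrt Q/m\le K\sigma\delta^{3/2}\le1/2$. Thus, for these $t$,
$$|U_t-W_t|\le1,\qquad|U_{t+1}-U_t|\le3,\qquad KQ/m^2\le K\sigma^2/(\delta^2n).$$

Let $[t_0,t_1]\subset[0,t_*]$ be a grid interval, and $T$ a stopping time with values in it. Bound the first increment after $T$ by $3$, and apply Doob's inequality to the following ones. This gives
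$$\PP\Big(\max_{T\le t\le t_1}|U_t-U_T|>4\ \Big|\ \mathcal F_T\Big)\le2\delta^5n\,\frac{K\sigma^2}{\delta^2n}\le K\sigma^2\delta^3.$$
Use this at $T=t_0$, and again at the first time when $|U_t-U_{t_0}|>4$, at which $|U_t-U_{t_0}|\le7$. We obtain
$$\PP(|U_{t_1}-U_{t_0}|>11)\le K\sigma^4\delta^6.$$
The sum of these probabilities over the grid intervals of $[0,t_*]$ is at most $K\sigma^4\delta$.

For the last interval, $m=\lceil\delta n\rceil\le2\delta n$. By Lemma~\ref{lm:influence}(c) and \eqref{eq:marg},
$$\E|W_n-U_{t_*}|^2\le\frac Km\,\E\sum_{t,t'>t_*}\big(|a_{i_t,j_{t'}}|^2+|a_{i_t,j_{\rho(t')}}|^2\big)\le\frac{KmQ}{n^2}\le K\sigma^2\delta.$$
Hence $|W_n-W_{t_*}|\le2$, except with probability $K\sigma^2\delta$. Altogether, the event in \eqref{eq:grid} fails with probability at most $K\tau^4\delta\le\eta^2/2$.

\paragraph{Fourth step: conclusion.}
Fix $\theta\in[0,1]$. With probability at least $\eta^2/2$, the event in \eqref{eq:grid} holds together with $|Z(\Pi)-x|\le r$ and $|Z(\Pi')-y|\le r$. We work on this intersection.

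Let $\widetilde W:[0,n]\to\R^p$ interpolate $W$ linearly between the grid points. Apply Theorem~\ref{thm:sw} to the $p+1$ probability measures proportional to $dt$ and to $(1+\widetilde W_k'(t))\,dt$, $1\le k\le p$. This gives at most $p+1$ disjoint intervals over which the increments of $\widetilde W$ add up to $\theta W_n$. Rounding their endpoints down to the grid changes this total by at most $26(p+1)$. Let $S$ be the set of integers in the rounded intervals, taken open on the left. By \eqref{eq:splice},
$$|Z(\Gamma_S)-(1-\theta)x-\theta y|\le r+27(p+1).$$
The set $S$ belongs to a deterministic family of at most $(4\delta^{-5})^{2p+2}$ sets. A union bound and the second part of \eqref{eq:splice} give
$$\eta^2/2\le(4\delta^{-5})^{2p+2}\,K\,\PP_\lambda\big(|Z-(1-\theta)x-\theta y|\le r+27(p+1)\big),$$
which proves the proposition.

\subsection{Proof of Proposition~\ref{prop:local}}

For $X=Z$ or $X=Y$, let $\nu_\lambda(dx)=e^{\ps\lambda x-\Lambda(\lambda)}\PP(X\in dx)$. We first show that, for some constant $r_0\ge1$ and all $\lambda$ and $y$,
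\begin{equation}\label{eq:tiltlocal}
\nu_\lambda(B(y,1))\le K\tau^{-p}\qquad\text{and}\qquad\nu_\lambda(B(x_\lambda,r_0))\ge\tau^{-p}/K.
\end{equation}

\paragraph{First step: proof of \eqref{eq:tiltlocal} for $Z$.}
The upper bound is \eqref{eq:anti}. For the lower bound, let $v=\E_\lambda|Z-x_\lambda|^2\le K\tau^2$, and let $A$ be the set of $(1,\eta)$-typical points. For $R\ge1$, cover $B(x_\lambda,R)$ by $(CR)^p$ sets of diameter at most $1$. Those that contain a point outside $A$ have probability less than $\eta$, so
$$\PP_\lambda(Z\notin A)\le v/R^2+(CR)^p\eta.$$
Taking $R=3(1+v)$ and $\eta=(\kappa\tau)^{-C}$ makes this at most $1/(4(1+v))$. By the Cauchy--Schwarz inequality, $\E_\lambda[Z\mid Z\in A]$ is then within distance $1$ of $x_\lambda$. By Carath\'eodory's theorem, it is a convex combination of $p+1$ points of $A$. Applying Proposition~\ref{prop:segment} $p$ times gives
\begin{equation}\label{eq:weak}
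\PP_\lambda(|Z-x_\lambda|\le C)\ge(\kappa\tau)^{-C}.
\end{equation}

Next, let $g(x)=(1-|x|^2/R_0^2)\psi(x)$, where the constant $R_0$ is such that $\int g\ge1/2$. Then $g\le C\mathbf 1_{B(0,R_0)}$, and its Fourier transform is supported in $B(0,1)$. Let $\gamma_\lambda$ be the centered Gaussian density with covariance $\Sigma_\lambda$. By Lemma~\ref{lm:fourier},
$$\E_\lambda g(Z-x_\lambda)\ge\int g\gamma_\lambda-K\sigma^{-p-1}\ge\gamma_\lambda(0)\Big(\frac12-\frac K{\sigma^2}\Big)-K\sigma^{-p-1},$$
and $\gamma_\lambda(0)\ge\sigma^{-p}/K$. This gives the lower bound in \eqref{eq:tiltlocal} when $\sigma\ge\kappa^{C_1}$, for a large enough constant $C_1$. When $\sigma<\kappa^{C_1}$, it follows from \eqref{eq:weak}.

\paragraph{Second step: proof of \eqref{eq:tiltlocal} for $Y$.}
Here $\nu_\lambda$ has density $e^{-I^\lambda}/N$, where
$$I^\lambda(x)=I(x)-\ps\lambda x+\Lambda(\lambda)=\sup_z\big\{\ps zx-\Lambda(\lambda+z)+\Lambda(\lambda)\big\}.$$
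This function is convex, non-negative, and vanishes at $x_\lambda$. Let $v_\lambda$ be the volume of the convex set $A_\lambda=\{I^\lambda\le1\}$. By convexity, $\{I^\lambda\le t\}$ has volume at most $t^pv_\lambda$ for $t\ge1$. Hence
$$cv_\lambda\le\int e^{-I^\lambda}\le Cv_\lambda.$$
Taking $|z|=1/\tau$ in the supremum shows that $A_\lambda\subset B(x_\lambda,K\tau)$. We claim that $1/K\le v_\lambda/v_0\le K$.

Suppose that $\sigma\ge1$. For $|z|\le1$, one has $I^\lambda(x_{\lambda+z})\le\ps z{x_{\lambda+z}-x_\lambda}\le K\sigma^2|z|^2$. So $A_\lambda$ contains the image of $B(\lambda,1/(K\sigma))$ under the injective map $\nabla\Lambda$, whose Jacobian there is at least $\sigma^{2p}/K$. Thus $\sigma^p/K\le v_\lambda\le K\sigma^p$. This proves the claim in this case, and shows that
\begin{equation}\label{eq:N}
c\sigma^p\le N\le C\sigma^p\qquad\text{for }\sigma\ge1.
\end{equation}

Suppose that $\sigma<1$. Then $|x_\lambda|\le K$ and $0\le\Lambda(\lambda)\le K$, by the covariance bound along $[0,\lambda]$. So $|I^\lambda-I|\le K$ on $A_0\cup A_\lambda$. Hence $A_\lambda\subset\{I\le K\}$ and $A_0\subset\{I^\lambda\le K\}$, which proves the claim again.

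Now $\nu_\lambda(B(y,1))\le C\min\{1,v_\lambda\}/N\le K\tau^{-p}$. Shrinking $A_\lambda$ towards $x_\lambda$ by the factor $K\tau$ gives $\nu_\lambda(B(x_\lambda,1))\ge e^{-1}(K\tau)^{-p}v_\lambda/N\ge\tau^{-p}/K$.

\paragraph{Third step: removing the tilt.}
Recall that $K=2^Ce^{C|\lambda|}$. By \eqref{eq:tiltlocal}, there is a constant $r_1>0$ such that, for all $\lambda$ and $x$,
\begin{align}
\PP(|X-x|\le1)&\le C\tau^{-p}\exp\big(\Lambda(\lambda)-\ps\lambda x+r_1|\lambda|\big),\label{eq:up}\\
\PP(|X-x_\lambda|\le r_0)&\ge c\,\tau^{-p}\exp\big(\Lambda(\lambda)-\ps\lambda{x_\lambda}-r_1|\lambda|\big).\label{eq:low}
\end{align}
By the minimax theorem,
$$\sup_\lambda\big\{\ps\lambda x-\Lambda(\lambda)-r_1|\lambda|\big\}=\min_{|y-x|\le r_1}I(y).$$
So \eqref{eq:up} gives the upper bound in \eqref{eq:local}, for any $r\ge r_1$.

For the lower bound, we may assume that $I(x)<\infty$. The function in braces is then at most $I(x)-r_1|\lambda|$, so it has a maximizer $\lambda$. The optimality condition gives $|x-x_\lambda|\le r_1$ and $\ps\lambda{x-x_\lambda}=r_1|\lambda|$. For this $\lambda$, the exponent in \eqref{eq:low} equals $\Lambda(\lambda)-\ps\lambda x\ge-I(x)$. The proposition follows with $r=r_0+r_1$.

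\subsection{Proof of Proposition~\ref{prop:func}}

Let $L(x)=\tau^2/(\tau+|x|)$, which is $1$-Lipschitz, and $\ell=\min\{1,1/L\}$. The first three steps prove that, for every $\mathcal C^1$ function $g$,
\begin{equation}\label{eq:F}
|\E g(Z)-\E g(Y)|\le C\int\big(|\nabla g|^*+\ell|g|\big)h.
\end{equation}
The last step removes the term $\ell|g|$. We use repeatedly that $|g|^*\le|g|+|\nabla g|^*$, and that for any continuous $f\ge0$ and any random vector $X$,
\begin{equation}\label{eq:star}
\E f(X)\le C\int f^*(x)\,\PP(|X-x|\le1)\,dx.
\end{equation}

\paragraph{First step: preliminary study.}
Since $\Lambda(\lambda)\le C\sigma^2|\lambda|^2$ for $|\lambda|\le1$,
\begin{equation}\label{eq:Ilow}
I(x)\ge c\min\{|x|^2/\tau^2,|x|\}.
\end{equation}
Hence $h(x)\le C\tau^{-p}e^{-c|x|/\tau}$. Integrating the upper bound in \eqref{eq:local} over $x$ gives $\int h\ge c$. Thus
\begin{equation}\label{eq:h}
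c\le\int h\le C,\qquad\int|x|^2h\le C\tau^2,\qquad\int\ell h\le C/\tau.
\end{equation}

Let $\sigma_0$ be a large constant. If $\sigma\le\sigma_0$, then $\ell\ge c$, and \eqref{eq:F} follows from \eqref{eq:star} and \eqref{eq:local}. In the next two steps, we therefore assume that $\sigma>\sigma_0$, and we set $f_0=(2\pi\sigma^2)^{-p/2}e^{-I}$. Notice that $f_0\le Ch$.

By Lemma~\ref{lm:fourier}, $\Sigma_\lambda=\sigma^2(\Id+O(|\lambda|))$ for $|\lambda|\le1$. In particular, $\ps\lambda{x_\lambda}\ge\sigma^2|\lambda|^2/2$ for $|\lambda|\le c$. So there is a constant $c_0\le1/8$ such that every $x$ with $|x|\le2c_0\sigma^2$ equals $x_\lambda$ for some $|\lambda|\le2|x|/\sigma^2$. At such a point,
\begin{equation}\label{eq:hess}
\nabla I(x)=\lambda,\qquad\nabla^2I(x)=\Sigma_\lambda^{-1}=\sigma^{-2}\big(\Id+O(|x|/\sigma^2)\big).
\end{equation}
We take $\sigma_0$ so large that, for $|x|\le c_0\sigma^2$, one has $L(x)\ge4$ and $B(x,L(x))\subset B(0,2c_0\sigma^2)$.

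\paragraph{Second step: local comparison.}
Fix $x=x_\lambda$ with $|x|\le c_0\sigma^2$, and write $L=L(x)$. Then $|\lambda|+1/\sigma\le C/L$, and $K$ is bounded by a constant. Let $G$ be $\mathcal C^1$ with compact support. We have
$$|G-G*\psi|(z)\le\int\psi(y)|y|\int_0^1|\nabla G(z-ty)|\,dt\,dy.$$
By \eqref{eq:star} and \eqref{eq:anti}, the integral of the left-hand side against the law of $Z$ under $\PP_\lambda$ is at most $C\sigma^{-p}\int|\nabla G|^*$. The same holds against the Gaussian density $\gamma_\lambda(\cdot-x)$. By \eqref{eq:llt}, the convolutions of these two laws with $\psi$ have densities that differ by at most $C\sigma^{-p-1}$. Therefore
\begin{equation}\label{eq:G}
\Big|\E_\lambda G(Z)-\int G(z)\gamma_\lambda(z-x)\,dz\Big|\le C\sigma^{-p}\int\big(|\nabla G|^*+|G|/\sigma\big).
\end{equation}

Let now $g$ be supported in $B(x,L/2)$, and take $G(z)=g(z)e^{-\ps\lambda{z-x}}$. Then
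$$\E g(Z)=e^{-I(x)}\E_\lambda G(Z),\qquad|G|\le C|g|,\qquad|\nabla G|\le C(|\nabla g|+|g|/L).$$
Since $L\le2\sigma$, Taylor's formula and \eqref{eq:hess} give, for $z\in B(x,L)$,
$$I(z)=I(x)+\ps\lambda{z-x}+\frac{|z-x|^2}{2\sigma^2}+O(1/L).$$
Hence, on this ball, $|I(z)-I(x)|\le C$ and
$$e^{-I(x)-\ps\lambda{z-x}}\gamma_\lambda(z-x)=f_0(z)\,(1+O(1/L)).$$
On $B(x,3L/4)$, which contains the support of $|\nabla g|^*$, the function $\ell$ is comparable with $1/L$. So \eqref{eq:G} yields
\begin{equation}\label{eq:F0}
\Big|\E g(Z)-\int gf_0\Big|\le C\int\big(|\nabla g|^*+\ell|g|\big)h.
\end{equation}

\paragraph{Third step: proof of \eqref{eq:F}.}
Take a maximal family of points $z_j\in B(0,c_0\sigma^2)$ such that the balls $B(z_j,L_j/10)$ are disjoint, where $L_j=L(z_j)$. As the function $L$ is $1$-Lipschitz, the balls $B(z_j,L_j/4)$ cover $B(0,c_0\sigma^2)$. For the same reason, intersecting balls $B(z_j,3L_j/4)$ have comparable radii, so these balls have bounded overlap.

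Let $b_j$ be a smooth function with values in $[0,1]$, equal to $1$ on $B(z_j,L_j/4)$, supported in $B(z_j,L_j/2)$, and with $|\nabla b_j|\le C/L_j$. Put $\chi_j=b_j\prod_{i<j}(1-b_i)$. Then $|\nabla\chi_j|\le C/L_j$ and $\sum_j\chi_j\le1$, with equality on $B(0,c_0\sigma^2)$.

Let $g$ be any $\mathcal C^1$ function. We have
$$|\nabla(g\chi_j)|^*\le C\big(|\nabla g|^*+\ell|g|\big)\mathbf 1_{B(z_j,3L_j/4)},$$
so the bounds \eqref{eq:F0} for the functions $g\chi_j$ can be summed. The remainder $g(1-\sum_j\chi_j)$ vanishes on $B(0,c_0\sigma^2)$, and $\ell\ge c$ outside $B(0,c_0\sigma^2-1)$. Its integrals against the law of $Z$ and against $f_0$ are therefore bounded by the right-hand side of \eqref{eq:F0}, thanks to \eqref{eq:star}, \eqref{eq:local} and $f_0\le Ch$. Thus \eqref{eq:F0} holds for every $g$.

Taking $g=1$ and using \eqref{eq:h} gives $|1-\int f_0|\le C/\tau$. Also $\int f_0\ge c$ by \eqref{eq:N}. So the density $f_0/\int f_0$ of $Y$ differs from $f_0$ by at most $Ch/\tau\le C\ell h$. This proves \eqref{eq:F}.

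\paragraph{Fourth step: a weighted isoperimetric inequality.}
Let $\sigma$ be arbitrary again. The function $I_r$ is convex, non-negative and vanishes at $0$. So $h$ is log-concave, and non-increasing along each ray from the origin. It also has compact support.

Fix such a ray, parametrized by $t=|x|$. Where $I_r$ is finite, convexity gives $I_r'(t)\ge I_r(t)/t$. By \eqref{eq:Ilow}, this is at least $c\,\ell$ for $t\ge2r\tau$. Hence the non-negative measure $-dh$ dominates $c\,\ell h\,dt$ on $[2r\tau,\infty)$. Let $\zeta(t)=\min\{1,t/\tau\}\,t^{p-1}$, so that $\zeta(0)=0$ and $\zeta'(t)\le p\,t^{p-1}/\tau$. Integration by parts gives
$$c\int_{2r\tau}^\infty\ell|g|h\,t^{p-1}dt\le\int_0^\infty|g|\,\zeta\,(-dh)\le\int_0^\infty\Big(|\nabla g|+\frac p\tau|g|\Big)h\,t^{p-1}dt.$$
For $t\le2r\tau$, one has $\ell\le C/\tau$. Integrating over the rays, we get
$$\int\ell|g|h\le C\int\big(|\nabla g|+|g|/\tau\big)h.$$
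Take $g=f-\operatorname{med}(f)$, where the median refers to the probability density proportional to $h$. By Theorem~\ref{thm:kls} and \eqref{eq:h}, $\int|g|h\le C\tau\int|\nabla f|h$. So $\int\ell|g|h\le C\int|\nabla f|h$, and the proposition follows from \eqref{eq:F}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sct:p6}

Under \eqref{eq:norm}, $\|x\|_\Sigma=4M|x|$. So we need a coupling with $|Z-Y|\le R$, for a constant $R$ depending on $p$ only. By Strassen's theorem \cite{Str65}, such a coupling exists as soon as
\begin{equation}\label{eq:hall}
\PP(Z\in A)\le\PP(\operatorname{dist}(Y,A)\le R)
\end{equation}
for every non-empty closed set $A$.

Let $D=\operatorname{dist}(\cdot,A)$. For $j\ge1$, set $t_j=j(4r+4)$ and
$$H_j=\{t_j-1-2r\le D\le t_j+2+2r\},\qquad b_j=\min\{\PP(Z\in H_j),\PP(Y\in H_j)\}.$$
The shells $H_j$ are disjoint from each other and from $A$. By mollification, there is a smooth function $f_j$ with values in $[0,1]$, equal to $1$ on $\{D\le t_j\}$ and to $0$ on $\{D\ge t_j+1\}$, and such that $|\nabla f_j|\le C$.

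The lower bound in \eqref{eq:local} implies that $h(x)\le C\,\PP(|X-x|\le2r)$, for both $X=Z$ and $X=Y$. By Fubini's theorem,
$$\int|\nabla f_j|^*h\le C\int_{t_j-1\le D(x)\le t_j+2}\PP(|X-x|\le2r)\,dx\le C\,\PP(X\in H_j).$$
Proposition~\ref{prop:func} thus gives $\E f_j(Z)-\E f_j(Y)\le C_2b_j$, where $C_2$ depends on $p$ only.

Let $k=\lceil C_2\rceil+1$ and $R=t_{k+1}$. For $1\le j\le k$,
$$\E f_j(Z)\ge\PP(Z\in A)+\sum_{i<j}b_i\qquad\text{and}\qquad\E f_j(Y)\le\PP(D(Y)\le R)-\sum_{j<i\le k}b_i.$$
Therefore
$$\PP(Z\in A)-\PP(D(Y)\le R)\le C_2b_j-\sum_{i\le k,\ i\ne j}b_i.$$
If $j$ minimizes $b_j$ over $\{1,\dots,k\}$, the right-hand side is non-positive. This proves \eqref{eq:hall}, and the theorem.

\subsection{Proof of Corollary~\ref{coro:bm}}

Let $\varepsilon=C_pM$ and $A=(1-\theta)A_0+\theta A_1$, so that $A^\varepsilon=(1-\theta)A_0^\varepsilon+\theta A_1^\varepsilon$. By Pr\'ekopa's theorem \cite{Pre73}, a law with a log-concave density is a log-concave measure. With Theorem~\ref{thm:main}, this gives
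$$\PP(Z\in A^{2\varepsilon})\ge\PP(Y\in A^\varepsilon)\ge\PP(Y\in A_0^\varepsilon)^{1-\theta}\,\PP(Y\in A_1^\varepsilon)^\theta\ge\PP(Z\in A_0)^{1-\theta}\,\PP(Z\in A_1)^\theta.$$

\subsection{Proof of Corollary~\ref{coro:indep}}

For each $n>k$, build an $n\times n$ array as follows. For $i\le k$, the entries of row $i$ lie in the support of $X_i$, and their empirical measure converges weakly to the law of $X_i$ as $n\to\infty$. The other rows are zero. All row and column means tend to $0$ uniformly, so $\max_{i,j}|d_{i,j}-a_{i,j}|\to0$.

The law of $(\Pi(1),\dots,\Pi(k))$ is within $k^2/n$ in total variation of that of $k$ independent uniform indices. Hence the permuted sums $Z_n$, which are uniformly bounded, converge in law to $S$. Their covariance matrices and their log-Laplace transforms converge to those of $S$.

By \cite[Theorems 7.17 and 11.34]{RW98}, pointwise convergence of finite convex functions to a finite limit implies convergence of their Legendre transforms at every point off the boundary of the domain of the limiting transform, provided this domain has non-empty interior. This is the case here, since $\Sigma$ is invertible. The functions $e^{-I_n}$ are bounded by $1$ and supported in a fixed ball. By dominated convergence, the associated vectors $Y_n$ converge in law to $Y$. Any weak limit point of the couplings given by Theorem~\ref{thm:main} has the required property.

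\subsection{Proof of Proposition~\ref{prop:test}}

Apply Theorem~\ref{thm:main} conditionally on $\X_n$. Since $F$ is $1$-Lipschitz, $|F(Z)-F(Y)|\le C_pM$ almost surely under the coupling. Both statements follow.

\end{document}
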